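# The Price of an Undersized Model Cap in Bayesian Ultrahigh-Dimensional Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian variable selection with $p\gg n$ when the prior caps the model size at a value $t_n$ below the true size $s_n$. Shang and Li showed that, for asymptotically orthogonal designs, the selected model is then nested in the true model. We ask how many false variables such a cap admits under the sparse Riesz condition, which suffices for consistency when the cap is large enough. For a design with sparse condition number $\kappa$, a diffuse slab and detectable signals, the worst-case number is asymptotically
$$
\min\{t_n,\ (\sqrt\kappa-1)^2(s_n-t_n)\}.
$$
In particular, $\kappa=(1+(s_n-t_n)^{-1/2})^2$ is the sharp threshold for nestedness. The upper bound follows from a more general theorem: for every cap, and with no minimum signal condition, the posterior concentrates on models whose false positives are at most an explicit fraction of their false negatives. The main tool is a sharp exchange inequality valid for all smooth, strongly convex losses. We also show that the sharp mutual coherence threshold for nestedness is $1/(2s_n-1)$ for every undersized cap.

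## 1 Introduction

Consider the linear model
$$
Y=X\beta^0+\epsilon,\qquad \epsilon\sim N(0,\sigma_0^2I_n), \tag{1.1}
$$
where $X=(X_1,\dots,X_p)$ is an $n\times p$ matrix and $\beta^0$ has $s_n\ge1$ nonzero entries. The dimension $p$ may grow exponentially with a power of $n$. Selection procedures for this problem often search only among models with at most $t_n$ variables. Since $s_n$ is unknown, it can happen that $t_n<s_n$, and then at least $s_n-t_n$ true variables are lost. Our goal is to determine how many false variables enter as a result.

In frequentist settings, most theory concerns procedures with enough room for the true model. Zhang and Zhang [19] bounded the size and selection error of $\ell_0$-penalized least squares. Guo, Zhu and Fan [6] studied best subsets of size at least $s_n$. The papers [1, 8, 9] relate the condition number to the extra support that efficient algorithms need.

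For smaller models, Su, Bogdan and Candès [13] showed that false variables appear early on the Lasso path. Sharp conditions for matching pursuit to avoid them are given in [2, 7, 15, 16]. The closest frequentist work is that of Zhu and Wu [20]. They showed that an undersized best subset avoids false discoveries, or controls their proportion, when a projected signal margin is large enough. That margin depends jointly on $X$ and $\beta^0$, and it can be negative for well-conditioned designs.

In the Bayesian framework, selection consistency for $p\gg n$ was established in [3, 10, 12, 17]. Without a minimum signal condition, Castillo, Schmidt-Hieber and van der Vaart [3] showed that the posterior model size is at most a multiple of $s_n$ and that strict supersets of the true model are excluded. They point out that this leaves open models which mix true and false variables.

Shang and Li [12] introduced the size-control prior used here and examined the case $t_n<s_n$. They proved that the posterior mode is asymptotically nested in the true model. Their result for $t_n\ge s_n$ holds under the sparse Riesz condition. Their result for $t_n<s_n$ needs much more: the omitted true covariates must be asymptotically orthogonal to every candidate model.

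In this paper we determine what happens between these two design conditions. Nestedness can fail, but only by a controlled amount. Each unit by which the cap falls short admits at most $(\sqrt\kappa-1)^2$ false variables, however large $s_n$ is, and this constant is attained. To the best of our knowledge, no sharp count was previously available, even for noiseless best subset selection.

Section 2 gives the hierarchical model. Section 3 contains the upper bounds, the matching lower bounds and the extensions. Section 4 works out a small example, and Section 5 concludes. Proofs are in the appendix.

## 2 A hierarchical model with a capped model size

We identify a model with a set $\gamma\subset\{1,\dots,p\}$ and write $\gamma^0$ for the support of $\beta^0$. Let $X_\gamma$ be the corresponding submatrix and $P_\gamma$ the projection onto its column space. Define
$$
\mathrm{FP}(\gamma)=|\gamma\setminus\gamma^0|,\qquad \mathrm{FN}(\gamma)=|\gamma^0\setminus\gamma|,\qquad \gamma^*=\gamma\cap\gamma^0,\qquad \psi_n=\min_{j\in\gamma^0}|\beta_j^0|.
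$$
We often write $s$ and $t$ for $s_n$ and $t_n$. The noise variance $\sigma_0^2>0$ is fixed.

Following [12], we use the Gaussian likelihood with the priors
$$
\beta_j\mid\gamma,\sigma^2\sim\begin{cases}N(0,c\sigma^2),&j\in\gamma,\\ \delta_0,&j\notin\gamma,\end{cases}\qquad 1/\sigma^2\sim\chi^2_\nu,\qquad p(\gamma)\propto\omega^{|\gamma|}I(|\gamma|\le t). \tag{2.1}
$$
The $\beta_j$ are conditionally independent, $\nu$ is fixed, and $0<\omega\le1$. The choice $\omega=1$ gives the indifference prior of [12], and $\omega<1$ gives a truncated Bernoulli prior.

Integrating out $\beta$ and $\sigma^2$ gives, for $|\gamma|\le t$,
$$
\Pi(\gamma\mid Z)\propto\frac{\omega^{|\gamma|}}{\det(I+cX_\gamma^TX_\gamma)^{1/2}}\Big(1+\min_b\big\{\|Y-X_\gamma b\|^2+\|b\|^2/c\big\}\Big)^{-(n+\nu)/2}, \tag{2.2}
$$
where $Z=(Y,X)$. On the deviance scale, the effective penalty for one variable is
$$
\Lambda=\log(nc/\omega^2).
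$$

## 3 Main results

The design may be deterministic. It may also be random and independent of $\epsilon$, in which case conditions on it need only hold with probability approaching one. All limits of posterior probabilities are in probability as $n\to\infty$.

### 3.1 When $t_n$ is arbitrary

Let $r_n$ be an upper bound for the cap and $\underline\phi_n$ a lower bound for $c$. We call $(t,c,\omega)$ *admissible* if $1\le t\le r_n$, $c\ge\underline\phi_n$ and $0<\omega\le1$.

**Assumption A.1.** There are a constant $c_0$ and numbers $c_0^{-1}\le\ell<L\le c_0$, possibly depending on $n$, such that the eigenvalues of $X_\gamma^TX_\gamma/n$ lie in $[\ell,L]$ whenever $\mathrm{FP}(\gamma)\le r_n$.

**Assumption A.2.** $p\ge n$, $(s_n+r_n)\log p=o(n)$ and $1+\|\beta^0\|^2=O(\underline\phi_n)$.

**Remark 3.1.** Assumption A.1 follows from the sparse Riesz condition of [18] with rank $s_n+r_n$. It allows correlations of constant order. Under Assumption A.2 it holds for Gaussian rows whose covariance has eigenvalues bounded away from zero and infinity; see Lemma 3. Neither assumption bounds the nonzero coefficients from below.

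Fix an arbitrarily small $\zeta>0$ and define
$$
\kappa=\frac L\ell,\qquad \theta=(\sqrt\kappa-1)^2,\qquad \rho=\frac{\theta}{1+\theta},\qquad \eta=\Big(\frac{(2+\zeta)\log(ps)}{\Lambda}\Big)^{1/2}. \tag{3.1}
$$
The number $\eta$ compares the noise with the penalty. It tends to zero in the regime $\log p=o(\log c)$ of [12].

We begin with a deterministic inequality. Say that a function $f$ has *curvature in* $[\ell,L]$ if both $f-\frac\ell2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex. Such a function is differentiable. Write $f[\gamma]$ for its minimum over vectors supported in $\gamma$. The models obtained from $\gamma$ by replacing its false variables with true ones form the class
$$
\mathcal R(\gamma)=\{\gamma':\ \gamma^*\subset\gamma'\subset\gamma^0,\ |\gamma'|=\min(|\gamma|,s)\}.
$$
The best member of this class is the optimal feature swap of Zhu and Wu [20]. The next result bounds how well it must perform.

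**Proposition 3.1 (exchange inequality).** *Let $m=\mathrm{FP}(\gamma)\ge1$ and $k=\mathrm{FN}(\gamma)$ satisfy $m\ge\rho k$. Let $f$ be a function on $\mathbb R^{\gamma\cup\gamma^0}$ with curvature in $[\ell,L]$ whose minimizer is supported in $\gamma^0$. Then*
$$
f[\gamma^*]-f[\gamma]\ \le\ \rho\,\max\Big\{1,\frac km\Big\}\ \max_{\gamma'\in\mathcal R(\gamma)}\big(f[\gamma^*]-f[\gamma']\big). \tag{3.2}
$$

Our first theorem carries this inequality over to the posterior.

**Theorem 3.2.** *Under Assumptions A.1 and A.2, uniformly over admissible $(t,c,\omega)$ with $\eta<1-\sqrt\rho$,*
$$
\Pi\Big(\mathrm{FP}(\gamma)\le\frac{\rho}{(1-\eta)^2}\,\mathrm{FN}(\gamma)\ \Big|\ Z\Big)\to1 .
$$

The theorem applies whether true variables are missed because of the cap or because they are weak. Since $\rho/(1-\eta)^2<1$, the posterior concentrates on $\gamma^0$ together with models strictly smaller than $\gamma^0$. For the present prior and design class, this strengthens the dimension and no-superset conclusions of [3, Theorems 1 and 4] and controls the mixed models left open there.

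Theorem 3.5 below shows that $\rho$ cannot be reduced for any $\kappa$. The noise factor cannot be improved uniformly in $\kappa$ either. Indeed, for fixed $s$ and $\Lambda=d\log p$, the limit of $\eta$ can be made arbitrarily close to $\sqrt{2/d}$, and we have the following.

**Proposition 3.3.** *Let $p\ge n$, $\log p=o(n)$, $t=r_n=\omega=1$ and $\Lambda=d\log p$ with $d>2$ fixed. For every $M<(1-\sqrt{2/d})^{-2}$ there are a fixed $s$, designs and coefficients satisfying Assumptions A.1 and A.2 for which $\Pi(\mathrm{FP}>M\rho\,\mathrm{FN}\mid Z)\to1$.*

### 3.2 When $0<t_n<s_n$

If the signals are detectable, the posterior fills the cap. Theorem 3.2 then becomes a bound in terms of the deficit $s-t$. The statement below includes $t\ge s$, where it reduces to selection consistency of the kind proved in [10, 12, 17].

**Theorem 3.4.** *Suppose Assumptions A.1 and A.2 hold, and let $\bar\Lambda_n=o(n\min\{\psi_n^2,1/s\})$. Uniformly over admissible $(t,c,\omega)$ with $\eta<1-\sqrt\rho$ and $\Lambda\le\bar\Lambda_n$,*
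$$
\Pi\Big(|\gamma|=\min(t,s),\quad \mathrm{FP}(\gamma)\le\frac{\rho}{(1-\eta)^2-\rho}\,(s-t)_+\ \Big|\ Z\Big)\to1 .
$$
*If $\log p=o(\Lambda)$, the bound on $\mathrm{FP}(\gamma)$ equals $(1+o(1))(\sqrt\kappa-1)^2(s-t)_+$.*

The next theorem gives the matching lower bound.

**Theorem 3.5.** *Fix $\kappa_0>1$ and $\delta\in(0,1)$. Let $1\le m\le t<s$ be integers, possibly depending on $n$, with*
$$
m\le(1-\delta)(\sqrt{\kappa_0}-1)^2(s-t).
$$
*Suppose $p\ge n$, $c\ge s^2$ and $s(\Lambda+\log p)=o(n)$. Then there are a covariance matrix $H$ with eigenvalues in $[1,\kappa_0]$ and a vector $\beta^0$ with $s$ nonzero entries and $\psi_n=1$ with the following property. If the rows of $X$ are independent $N(0,H)$, then Assumptions A.1 and A.2 hold with $r_n=t$, $\underline\phi_n=s^2$ and $\kappa\to\kappa_0$, and*
$$
\Pi\big(\mathrm{FP}(\gamma)\ge(1-\delta)m\mid Z\big)\to1 .
$$

For fixed $\kappa$, detectable signals and $\log p=o(\Lambda)$, Theorems 3.4 and 3.5 have three consequences.

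1. If $s$ and $t$ are fixed and $\theta(s-t)$ is not an integer, the worst-case number of false variables is exactly $\min\{t,\lfloor\theta(s-t)\rfloor\}$.
2. If $t$ and $s-t$ both diverge, the worst-case false discovery proportion is $(1+o(1))\min\{1,\theta(s/t-1)\}$.
3. For a fixed deficit, nestedness is guaranteed when $\kappa<(1+(s-t)^{-1/2})^2$ and can fail under the reverse inequality. For a cap that is one short, the threshold is $\kappa=4$, whatever the value of $s$.

**Remark 3.2.** Standardizing the covariates does not improve the constant $\theta$. The diagonal entries of $H$ in the proof of Theorem 3.5 are $\kappa_0(1+O(1/m))$. As $m\to\infty$, rescaling them to one changes the condition number by a factor $1+o(1)$ and leaves every projection $P_\gamma$ unchanged.

We now compare Theorem 3.4 with Section 3.2 of [12]. There the largest eigenvalue of $X_{\gamma^0\setminus\gamma}^TP_\gamma X_{\gamma^0\setminus\gamma}$ is assumed to be $o(n)$ for all candidate models. The conditions for the mode to be both nested and nonempty also force $s^3\log p=o(n)$. Theorem 3.4 allows that eigenvalue to be of order $n$, and for signals of constant size it needs only $s\log p=o(n)$. It also describes the whole posterior and shows that all $t$ places are used.

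### 3.3 When the pairwise correlations are small

Let $\mu=\max_{i\ne j}|X_i^TX_j|/(\|X_i\|\|X_j\|)$ be the mutual coherence. Tropp [15] proved that orthogonal matching pursuit makes no false selection on noiseless data when $\mu<1/(2s-1)$. A best subset need not lie on the greedy path, so that result does not apply to (2.2). The threshold nevertheless turns out to be the same.

**Theorem 3.6.**

*(i) Suppose Assumptions A.1 and A.2 hold and $\mu<1/(2s-1)$. Then $\Pi(\gamma\subset\gamma^0\mid Z)\to1$, uniformly over admissible $(t,c,\omega)$ with*
$$
t\le s\qquad\text{and}\qquad \eta<1-\frac{s\mu}{1-(s-1)\mu}.
$$

*(ii) Fix $1\le t<s$ and $\mu_0$ with $1/(2s-1)<\mu_0<1/(s+t-1)$. Let $p\ge n$, $c\ge1$ and $\Lambda+\log p=o(n)$. There are Gaussian designs and coefficients satisfying Assumptions A.1 and A.2 for which $\mu\to\mu_0$ and $\Pi(\mathrm{FP}(\gamma)=t\mid Z)\to1$.*

The two design conditions therefore behave differently. Under a bound on $\kappa$, a smaller deficit tolerates a worse design, and the worst-case count rises one variable at a time. Under a bound on $\mu$, the threshold does not depend on the deficit, and just above it every selected variable can be false.

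### 3.4 Extensions to hyperpriors and to other losses

Theorems 3.2, 3.4 and 3.6(i) are uniform in $(t,c,\omega)$. They therefore remain true, as statements about the joint posterior of $(\gamma,t,c,\omega)$, under any hyperprior supported on the stated range. This covers a random cap and suitably truncated $g$-priors.

Since Proposition 3.1 does not require a quadratic loss, the same constants govern other likelihoods.

**Theorem 3.7.** *Let $f:\mathbb R^p\to\mathbb R$ be differentiable, with curvature in $[\ell,L]$ on $\mathbb R^{\gamma\cup\gamma^0}$ for every $|\gamma|\le t$. Let $\tilde\beta$ minimize $f$ over vectors supported in $\gamma^0$.*

*(i) If $\nabla f(\tilde\beta)=0$, the support of $\tilde\beta$ is $\gamma^0$, and $t<s$, then every minimizer of $f[\gamma]$ over $|\gamma|=t$ satisfies*
$$
\mathrm{FP}(\gamma)\le(\sqrt\kappa-1)^2(s-t).
$$

*(ii) Let $\lambda>0$ and $0\le\eta_0<1-\sqrt\rho$, and suppose $\|\nabla f(\tilde\beta)\|_\infty\le\eta_0\sqrt{2\ell\lambda}$. Then every minimizer of $f[\gamma]+\lambda|\gamma|$ over $|\gamma|\le t$ satisfies $\mathrm{FP}(\gamma)\le\rho(1-\eta_0)^{-2}\,\mathrm{FN}(\gamma)$.*

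The construction for Theorem 3.5 is quadratic, so least squares is already the worst case in this class.

## 4 A worked example

Take four true covariates, each with coefficient one, and three false covariates. Let their covariance be $H=9I-vv^T$, where $v_j=\sqrt{3/2}$ for a true covariate and $v_j=\sqrt{2/3}$ for a false one. Then $\kappa=9$, $\theta=4$, and no correlation exceeds $0.2$ in absolute value. Formula (A.5) gives the unexplained signal variance of each model of size three.

| True variables | False variables | Unexplained signal variance |
|:-:|:-:|:-:|
| 3 | 0 | $6$ |
| 2 | 1 | $63/8\approx7.88$ |
| 1 | 2 | $270/37\approx7.30$ |
| 0 | 3 | $36/7\approx5.14$ |

With $t=4$ and hyperparameters as in Theorem 3.4, the posterior concentrates on the true model. With $t=3$ it concentrates on a model containing no true variable.

## 5 Conclusions

Under the sparse Riesz condition, an undersized cap costs $(\sqrt\kappa-1)^2$ false variables per unit of deficit in the worst case. A small cap is therefore not automatically a conservative choice. Theorem 3.4 also gives a check: under its conditions, a posterior that does not fill the cap has found the true model.

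Three questions remain open. We have not found the exact constant when $\kappa-1$ and $\eta$ both stay away from zero. Theorem 3.7 concerns modes and assumes global curvature bounds, so logistic regression would need a localization argument. Finally, our results describe the exact posterior and do not address how quickly a Markov chain reaches it.

## APPENDIX: Proofs

### Proof of Proposition 3.1

Minimizing over the coordinates in $\gamma^*$ preserves curvature in $[\ell,L]$. This is because a partial minimum of a jointly convex function is convex, and so is a supremum of convex functions.

We may thus regard $f$ as a function of $(x,z)\in\mathbb R^k\times\mathbb R^m$, the omitted true coordinates and the false ones, with minimizer $u^*=(b,0)$. Put
$$
G=f(0,0)-\min_zf(0,z),\qquad B=f(0,0)-\min_{\|x\|_0\le m}f(x,0),\qquad q=\min\{1,m/k\}.
$$
If $k=0$, then $G=0$ and there is nothing to prove. Otherwise $q\ge\rho$, and we must show $B\ge(q/\rho)G$. Normalize so that $L=1$, $\ell=1/\kappa$ and $f(u^*)=0$.

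**Step I: an upper bound for $f$.** Let $\hat u=(0,\hat z)$ minimize $f(0,\cdot)$, so that $-\nabla f(\hat u)=(h,0)$ for some $h$. Define
$$
u^+=(h,\hat z),\qquad D=u^*-u^+=(b-h,-\hat z),\qquad E=2f(\hat u)-\|h\|^2,\qquad \alpha=\frac1{\kappa-1}.
$$
The curvature bounds at $\hat u$ and $u^*$ give, for every $u$,
$$
2f(u)\le E+\|u-u^+\|^2,\qquad \kappa^{-1}\|u-u^*\|^2\le2f(u)\le\|u-u^*\|^2. \tag{A.1}
$$
Note that $(1+\alpha)^2/\kappa-\alpha^2=\alpha$. Taking $u=u^+-\alpha D$ in (A.1) therefore gives $E\ge\alpha\|D\|^2$. This is a case of the interpolation inequality of [14].

Let $\tau=\kappa^{-1/2}$ and $\bar u=\tau u^++(1-\tau)u^*$. Any $u$ can be written as $\tau u_1+(1-\tau)u_0$ with
$$
u_1=u^++(u-\bar u)-(1-\tau)\alpha D,\qquad u_0=u^*+(u-\bar u)+\tau\alpha D .
$$
Here $u_0-u_1=(1+\alpha)D$. Strong convexity and the two upper bounds in (A.1) yield
$$
\begin{aligned}
2f(u)&\le2\tau f(u_1)+2(1-\tau)f(u_0)-\tau(1-\tau)\kappa^{-1}(1+\alpha)^2\|D\|^2\\
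&\le\tau E+\|u-\bar u\|^2-\tau(1-\tau)\alpha\|D\|^2 .
\end{aligned}
$$
Subtract $2f(\hat u)=E+\|h\|^2$, and use $E\ge\alpha\|D\|^2$ and $(1-\tau^2)\alpha=1/\kappa$. We obtain
$$
2f(u)-2f(\hat u)\le\|u-\bar u\|^2-\|h\|^2-\kappa^{-1}\|D\|^2. \tag{A.2}
$$

**Step II: removing the false variables.** We have $\bar u=(g,\tau\hat z)$ with $g=h+(1-\tau)(b-h)$. For $u=(x,0)$ the terms in $\hat z$ cancel in (A.2), because $\tau^2=1/\kappa$. Since $(1-\tau)^2\kappa=\theta$, the Cauchy–Schwarz inequality gives
$$
\|h\|^2+\kappa^{-1}\|b-h\|^2\ge\frac{\|g\|^2}{1+\theta}=(1-\rho)\|g\|^2 .
$$
Taking $x=\rho g$, we find
$$
f(\rho g,0)\le f(\hat u)-\tfrac12\rho(1-\rho)\|g\|^2. \tag{A.3}
$$

**Step III: sparsifying.** We use random selection, in the spirit of Maurey's argument [11]. The function $\varphi(x)=\frac12\|x\|^2+f(0,0)-f(x,0)$ is convex with $\varphi(0)=0$. By (A.3),
$$
\varphi(\rho g)\ge G+\tfrac\rho2\|g\|^2 .
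$$
Let $\xi$ agree with $g$ on a uniformly random set of $\min(m,k)$ coordinates and vanish elsewhere. Then $\mathbb E\xi=qg$ and $\mathbb E\|\xi\|^2=q\|g\|^2$. By Jensen's inequality, and then by convexity and $q\ge\rho$,
$$
B\ge\mathbb E\big[\varphi(\xi)-\tfrac12\|\xi\|^2\big]\ge\varphi(qg)-\tfrac q2\|g\|^2\ge\frac q\rho\,\varphi(\rho g)-\tfrac q2\|g\|^2\ge\frac q\rho\,G.\qquad\square
$$

To prove Theorem 3.2 we need two lemmas. Put $N=(n+\nu)/2$ and
$$
V(\gamma)=1+\|(I-P_\gamma)Y\|^2,\qquad \pi(\gamma)=\frac{\omega^{|\gamma|}}{\det(I+cX_\gamma^TX_\gamma)^{1/2}},
$$
$$
w(\gamma)=\pi(\gamma)V(\gamma)^{-N},\qquad W=\sum_{|\gamma|\le t}w(\gamma).
$$
For $F$ disjoint from $\gamma^0$, let $T_F=\|(P_{\gamma^0\cup F}-P_{\gamma^0})\epsilon\|^2$.

**Lemma 1.** *Suppose Assumptions A.1 and A.2 hold, and fix $a>0$. There is a constant $C\ge1$ such that, with probability approaching one, the following hold for all admissible $(t,c,\omega)$ and all $|\gamma|\le r_n$.*

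*(i) $\sum_{|F|=m}\exp\{T_F/(2(1+a)\sigma_0^2)\}\le p^{(1+a)m}$ for $1\le m\le r_n$.*

*(ii) $N/V(\gamma)\le(1+a)/(2\sigma_0^2)$ and $V(\gamma\cup\gamma^0)\le2n\sigma_0^2$.*

*(iii) $\Pi(\gamma\mid Z)\le Cw(\gamma)/W$.*

*(iv) $C^{-1}e^{-\Lambda/2}\le\pi(\gamma)/\pi(\gamma\setminus\{j\})\le Ce^{-\Lambda/2}$ for $j\in\gamma$.*

### Proof of Lemma 1

We have $T_F/\sigma_0^2\sim\chi^2_{|F|}$, so the sum in (i) has expectation at most $p^m(1+1/a)^{m/2}$. By Markov's inequality, (i) fails with probability at most
$$
\sum_{m\ge1}\{(1+1/a)^{1/2}p^{-a}\}^m=o(1).
$$

By (i), $T_F=O(r_n\log p)=o(n)$ uniformly over $|F|\le r_n$. Hence
$$
V(\gamma)\ge V(\gamma\cup\gamma^0)=1+\|(I-P_{\gamma^0})\epsilon\|^2-T_{\gamma\setminus\gamma^0}=n\sigma_0^2(1+o_P(1))
$$
uniformly in $\gamma$. This gives (ii).

For (iii), evaluate the penalized criterion in (2.2) at the least squares estimate. This shows that the bracket in (2.2) lies between $V(\gamma)$ and $V(\gamma)+\|Y\|^2/(n\ell c)$. We have $\|Y\|^2\le2nL\|\beta^0\|^2+2\|\epsilon\|^2$, so by Assumption A.2 the added term is bounded by a constant with probability approaching one. By (ii), the right side of (2.2) then lies between $w(\gamma)/C$ and $w(\gamma)$.

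For (iv), the ratio of the two determinants is a Schur complement in $I+cX_\gamma^TX_\gamma$. It therefore lies in $[1+nc\ell,\,1+ncL]$. Since $nc\to\infty$ and $e^{-\Lambda/2}=\omega(nc)^{-1/2}$, the claim follows. $\square$

Call a model with $\mathrm{FP}(\gamma)\ge1$ *replaceable* if, for every $y$ in the column space of $X_{\gamma^0}$,
$$
\|(P_\gamma-P_{\gamma^*})y\|\le(1-\eta)\max_{\gamma'\in\mathcal R(\gamma)}\|(P_{\gamma'}-P_{\gamma^*})y\|. \tag{A.4}
$$

**Lemma 2.** *Under Assumptions A.1 and A.2, the posterior probability of the replaceable models tends to zero, uniformly over admissible $(t,c,\omega)$ with $\eta<1$.*

### Proof of Lemma 2

Work on the event of Lemma 1, with $a$ defined by $(1+a)^3=1+\zeta/4$. Write $Y=y+e$, where $y=P_{\gamma^0}Y$ and $e=(I-P_{\gamma^0})\epsilon$. Treating $P_{\gamma^0}\epsilon$ as part of the signal avoids a union bound over subsets of $\gamma^0$.

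Let $\gamma$ be replaceable with $|\gamma|\le t$, and put $F=\gamma\setminus\gamma^0$ and $m=|F|$. Let $\gamma^\dagger$ attain the maximum in (A.4) for this $y$. Break ties so that $\gamma^\dagger$ depends on $\gamma$ only through $(\gamma^*,m)$. Note that $|\gamma^\dagger|\le t$.

We have $(P_{\gamma^\dagger}-P_{\gamma^*})e=0$ and $\|(P_\gamma-P_{\gamma^*})e\|^2\le\|P_{\gamma\cup\gamma^0}e\|^2=T_F$. By (A.4) and the convexity of the square,
$$
\begin{aligned}
V(\gamma^*)-V(\gamma)&\le\Big((1-\eta)\sqrt{V(\gamma^*)-V(\gamma^\dagger)}+\sqrt{T_F}\Big)^2\\
&\le(1-\eta)\big(V(\gamma^*)-V(\gamma^\dagger)\big)+T_F/\eta .
\end{aligned}
$$
The weighted arithmetic–geometric mean inequality now gives
$$
V(\gamma^\dagger)^{1-\eta}V(\gamma^*)^\eta\le V(\gamma)+T_F/\eta\le V(\gamma)\exp\Big\{\frac{T_F}{\eta V(\gamma)}\Big\}.
$$
By Lemma 1(iv),
$$
\pi(\gamma)\le C^me^{-m\Lambda/2}\pi(\gamma^*),\qquad \pi(\gamma^\dagger)\ge C^{-m}e^{-m\Lambda/2}\pi(\gamma^*).
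$$
Combining these bounds with Lemma 1(ii), we get
$$
w(\gamma)\le C^{2m}e^{-\eta m\Lambda/2}\exp\Big\{\frac{(1+a)T_F}{2\eta\sigma_0^2}\Big\}\,w(\gamma^\dagger)^{1-\eta}w(\gamma^*)^\eta .
$$

For fixed $m$ we sum separately over $F$ and $\gamma^*$. Since $(1+a)^2/\eta\ge1$, Lemma 1(i) implies
$$
\sum_{|F|=m}\exp\Big\{\frac{(1+a)T_F}{2\eta\sigma_0^2}\Big\}\le\big(p^{(1+a)m}\big)^{(1+a)^2/\eta}=p^{(1+\zeta/4)m/\eta}.
$$
A given model equals $\gamma^\dagger$ for at most $\sum_{j\le m}\binom sj\le(2s)^m$ sets $\gamma^*$. Hölder's inequality therefore gives
$$
\sum_{\gamma^*}w(\gamma^\dagger)^{1-\eta}w(\gamma^*)^\eta\le(2s)^mW .
$$
Finally, $e^{-\eta\Lambda/2}=(ps)^{-(1+\zeta/2)/\eta}$ by (3.1). By Lemma 1(iii), the replaceable models have posterior probability at most
$$
C\sum_{m\ge1}\big(2C^2p^{-\zeta/4}\big)^m=o(1).\qquad\square
$$

### Proof of Theorem 3.2

Suppose $|\gamma|\le t$ and $m=\mathrm{FP}(\gamma)>\rho(1-\eta)^{-2}k$, where $k=\mathrm{FN}(\gamma)$. Then $m\ge1$, $m\ge\rho k$ and $\rho\max\{1,k/m\}\le(1-\eta)^2$.

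For $y$ in the column space of $X_{\gamma^0}$, apply Proposition 3.1 to $f(b)=\|y-X_{\gamma\cup\gamma^0}b\|^2/(2n)$. This gives (A.4). So $\gamma$ is replaceable, and Lemma 2 completes the proof. $\square$

### Proof of Proposition 3.3

Put $\eta_0=\sqrt{2/d}$ and choose $x\in(1-\eta_0,1)$ with $Mx^2<1$. Let $X_1,\dots,X_s$ be orthogonal with norm $\sqrt n$, and give each the coefficient $\sigma_0\sqrt{\Lambda/n}$. For $j>s$ put
$$
X_j=\frac xs\sum_{i\le s}X_i+\sqrt{1-x^2/s}\;U_j .
$$
Here the $U_j$ are independent and uniform on the sphere of radius $\sqrt n$ orthogonal to $X_1,\dots,X_s$.

Assumption A.1 holds with $\ell=1-x/\sqrt s$ and $L=1+x/\sqrt s$, and Assumption A.2 holds with $\underline\phi_n=1$. Since $\rho s\to x^2$ as $s\to\infty$, we can fix $s$ such that
$$
M\rho s<1\qquad\text{and}\qquad x_1:=x+\eta_0\sqrt{1-x^2/s}>1 .
$$

Let $z_j=X_j^TY/(\sigma_0\sqrt n)$. For $j\le s$ we have $z_j=\sqrt\Lambda+O_P(1)$. Represent the $U_j$ as normalized Gaussian vectors. Their norms concentrate uniformly because $\log p=o(n)$, so the usual limit for Gaussian maxima gives $\max_{j>s}|z_j|=(x_1+o_P(1))\sqrt\Lambda$.

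Now $V(\emptyset)=n\sigma_0^2(1+o_P(1))$ and $V(\{j\})=V(\emptyset)-\sigma_0^2z_j^2$. Hence, uniformly in $j$,
$$
\log\{w(\{j\})/w(\emptyset)\}=(z_j^2-\Lambda)/2+o_P(\Lambda).
$$
The best false singleton thus outweighs the $s+1$ models with $\mathrm{FP}=0$ by a diverging factor. By Lemma 1(iii), the posterior concentrates on models with $\mathrm{FP}=1>M\rho s=M\rho\,\mathrm{FN}$. $\square$

### Proof of Theorem 3.4

Put $\Delta_n=n\min\{\psi_n^2,1/s\}$. Since $\eta<1$, we have $2\log(ps)<\Lambda\le\bar\Lambda_n=o(\Delta_n)$.

We first exclude the models with $|\gamma|<\min(t,s)$. For such a model let $k=\mathrm{FN}(\gamma)$. Then $\mathrm{FP}(\gamma)<k$, so there are at most $p^{2k}$ such models for each $k$. Put
$$
\tilde X=(I-P_\gamma)X_{\gamma^0\setminus\gamma},\qquad J=\|(P_{\gamma\cup\gamma^0}-P_\gamma)Y\|^2 .
$$
The matrix $\tilde X^T\tilde X/n$ is a Schur complement, so its eigenvalues lie in $[\ell,L]$.

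The signal part of $(P_{\gamma\cup\gamma^0}-P_\gamma)Y$ has squared norm at least $n\ell k\psi_n^2$. The noise part has squared norm distributed as $\sigma_0^2\chi_k^2$, and
$$
\mathsf P(\chi^2_k>12k\log p)\le(\sqrt2\,p^{-3})^k .
$$
By a union bound and $\log p=o(n\psi_n^2)$, with probability approaching one $J\ge n\ell k\psi_n^2/2$ for all these models.

We now use the standard bound for one forward step; see, e.g., [4]. Since $\|\tilde X^TY\|^2\ge n\ell J$, some $j\in\gamma^0\setminus\gamma$ satisfies
$$
V(\gamma)-V(\gamma\cup\{j\})=\frac{(\tilde X_j^TY)^2}{\|\tilde X_j\|^2}\ge\frac J{\kappa k}.
$$
Lemma 1(ii) gives $V(\gamma)\le J+2n\sigma_0^2$. Therefore
$$
1-\frac{V(\gamma\cup\{j\})}{V(\gamma)}\ge\frac1{2\kappa}\min\Big\{\frac1s,\frac{\ell\psi_n^2}{4\sigma_0^2}\Big\}.
$$
By Lemma 1(iv), $w(\gamma)\le Ce^{\Lambda/2-c_1\Delta_n}w(\gamma\cup\{j\})$ for a constant $c_1>0$. Each enlarged model has size at most $\min(t,s)$ and so arises from at most $s$ models $\gamma$. Thus
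$$
\Pi(|\gamma|<\min(t,s)\mid Z)\le C^2s\,e^{\bar\Lambda_n/2-c_1\Delta_n}\to0 .
$$

Let $\rho'=\rho/(1-\eta)^2<1$. By Theorem 3.2 we may also restrict to $\mathrm{FP}\le\rho'\,\mathrm{FN}$, which forces $|\gamma|\le s$. Then $|\gamma|=\min(t,s)$ and $\mathrm{FN}=\mathrm{FP}+(s-t)_+$. It follows that $\mathrm{FP}\le\rho'(1-\rho')^{-1}(s-t)_+$, which is the stated bound. The last assertion holds because $\rho$ is bounded away from one and $\rho/(1-\rho)=\theta$. $\square$

The remaining lower bounds use one more lemma. For a covariance matrix $H$, define
$$
R(\gamma)=\min_{\mathrm{supp}(b)\subset\gamma}(b-\beta^0)^TH(b-\beta^0),\qquad R_{\min}=\min_{|\gamma|\le t}R(\gamma).
$$

**Lemma 3.** *Let the rows of $X$ be independent $N(0,H)$, with the eigenvalues of $H$ in a fixed interval $[\ell_0,L_0]\subset(0,\infty)$. Suppose Assumption A.2 holds with $r_n=t$. Then Assumption A.1 holds with $\ell\to\ell_0$ and $L\to L_0$. If also $(t,c,\omega)$ is admissible and $t\Lambda=o(n)$, then for each fixed $a>0$,*
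$$
\Pi\big(\sigma_0^2+R(\gamma)\ge(1+a)(\sigma_0^2+R_{\min})\mid Z\big)\to0 .
$$

### Proof of Lemma 3

The singular values of an $n\times j$ standard Gaussian matrix lie within $\sqrt j+x$ of $\sqrt n$, except with probability at most $2e^{-x^2/2}$ [5, Theorem II.13]. Take $j=s+t$ and $x^2=4t\log p$. A union bound over at most $p^t$ sets of false variables gives the first claim.

For each $\gamma$, the residual sum of squares is distributed as $(\sigma_0^2+R(\gamma))\chi^2_{n-|\gamma|}$. There are $e^{o(n)}$ models of size at most $t$. Hence
$$
V(\gamma)=n(\sigma_0^2+R(\gamma))(1+o_P(1))
$$
uniformly over them. By Lemma 1(iv), all ratios $\pi(\gamma)/\pi(\gamma')$ are $e^{o(n)}$. By Lemma 1(iii), the posterior probability in question is at most $e^{o(n)}(1+a/2)^{-N}$ with probability approaching one. $\square$

### Proof of Theorem 3.5

Put $k=m+s-t$, $u=\sqrt{\kappa_0}$ and $\theta_0=(u-1)^2$. Choose disjoint sets $Q,K,F$ of sizes $t-m$, $k$ and $m$, and let $\gamma^0=Q\cup K$. Define
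$$
v_j=\begin{cases}\sqrt{u(u-1)/k},&j\in K,\\ \sqrt{(u-1)/m},&j\in F,\\ 0,&\text{otherwise},\end{cases}\qquad
\beta^0_j=\begin{cases}1,&j\in K,\\ \sqrt{2k},&j\in Q,\\ 0,&\text{otherwise}.\end{cases}
$$
Then $\|v\|^2=\kappa_0-1$. The matrix
$$
H=\kappa_0I-vv^T=\kappa_0(I+vv^T)^{-1}
$$
has eigenvalues $1$ and $\kappa_0$. Also $\|\beta^0\|^2\le3s^2$, so Assumption A.2 holds and Lemma 3 applies.

Let $D$ be the complement of $\gamma$. The block inverse and Sherman–Morrison formulas give
$$
R(\gamma)=(\beta_D^0)^T\{(H^{-1})_{DD}\}^{-1}\beta_D^0=\kappa_0\Big(\|\beta_D^0\|^2-\frac{(v_D^T\beta_D^0)^2}{1+\|v_D\|^2}\Big).
$$
If $\gamma$ omits a member of $Q$, then $R(\gamma)\ge2\kappa_0k$. Otherwise let $i=|\gamma\cap K|$ and $j=|\gamma\cap F|$, so that $i+j\le m$ when $|\gamma|\le t$. Substitution gives
$$
\frac{\kappa_0k}{R(\gamma)}=\frac k{k-i}+\frac{u(u-1)}{u-(u-1)j/m}\ \le\ \Gamma(j):=\frac k{k-m+j}+\frac{u(u-1)}{u-(u-1)j/m}. \tag{A.5}
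$$

The function $\Gamma$ is convex on $[0,m]$, with
$$
\Gamma(m)=1+u(u-1)\in[1,\kappa_0],\qquad \Gamma(m)-\Gamma(0)=\theta_0-\frac m{s-t}\ge\delta\theta_0 .
$$
Hence $\Gamma(j)\le\Gamma(m)-(1-j/m)\delta\theta_0$. It follows that
$$
R_{\min}=R(Q\cup F)=\kappa_0k/\Gamma(m)\in[k,\kappa_0k].
$$
Every model with $|\gamma|\le t$ and $\mathrm{FP}(\gamma)<(1-\delta)m$ then has $R(\gamma)\ge(1+\delta^2\theta_0/\kappa_0)R_{\min}$. Since $R_{\min}\ge1$, Lemma 3 shows that these models have vanishing posterior probability. $\square$

### Proof of Theorem 3.6

**(i)** Let $|\gamma|\le t\le s$, and put $m=\mathrm{FP}(\gamma)\ge1$, $k=\mathrm{FN}(\gamma)$ and $q=|\gamma^*|=s-k$. Then $m\le k$. By Lemma 2 it suffices to verify (A.4).

We track the coherence of projected columns, as in [7]. Projecting out one column and renormalizing the others raises a coherence bound $\mu$ to at most $(\mu+\mu^2)/(1-\mu^2)=\mu/(1-\mu)$. After projecting out $\gamma^*$, the resulting unit vectors $\tilde X_j$ therefore have coherence at most $\mu'=\mu/(1-q\mu)$.

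Write $\tilde y=(I-P_{\gamma^*})y=\sum_{j\in\gamma^0\setminus\gamma}b_j\tilde X_j$. We may assume $\|b\|=1$. By Gershgorin's theorem,
$$
a:=\|\tilde y\|^2\ge a_0:=1-(k-1)\mu'>0 .
$$
Each false column satisfies $|\tilde X_j^T\tilde y|\le\mu'\sqrt k$. Applying Gershgorin's theorem to the false columns gives
$$
\|(P_\gamma-P_{\gamma^*})y\|^2\le\frac{mk\mu'^2}{1-(m-1)\mu'} .
$$

Let $A$ be a uniformly random $m$-subset of $\gamma^0\setminus\gamma$, and put $\xi=\sum_{j\in A}b_j\tilde X_j$. Let $\vartheta=(m-1)/(k-1)$, with $\vartheta=0$ if $k=1$. Then
$$
\mathbb E\,\xi^T\tilde y=\frac mk\,a,\qquad \mathbb E\|\xi\|^2=\frac mk(1-\vartheta+\vartheta a).
$$
Let $B$ be the square of the maximum in (A.4). For every $A$ we have $\xi^T\tilde y\le\sqrt B\,\|\xi\|$. Therefore
$$
B\ge\frac mk\cdot\frac{a^2}{1-\vartheta+\vartheta a}\ge\frac mk\cdot\frac{a_0^2}{1-(m-1)\mu'},
$$
because the middle expression increases with $a$. Consequently
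$$
\frac{\|(P_\gamma-P_{\gamma^*})y\|}{\sqrt B}\le\frac{k\mu'}{a_0}=\frac{k\mu}{1-(s-1)\mu}\le1-\eta .
$$

**(ii)** We use an equiangular design, as in [2, 7]. Give the first $s+t$ covariates unit variance and common correlation $-\mu_0$. This block is positive definite because $\mu_0<1/(s+t-1)$. Let the other covariates be independent standard normal, and let $\beta_j^0=I(j\le s)$. The concentration bound in the proof of Lemma 3, applied to all pairs of columns, gives $\mu\to\mu_0$.

Within the block, a true covariate has covariance $1-(s-1)\mu_0\in(0,s\mu_0)$ with the signal, and a false one has covariance $-s\mu_0$. All $t$-subsets of the block have the same covariance matrix, whose inverse has positive entries. The explained variance is therefore uniquely largest for the $t$ false covariates.

Covariates outside the block explain nothing. A model with fewer than $t$ block covariates thus does no better than some $t$-subset of the block containing a true covariate. So the false $t$-subset minimizes $R$ with a fixed positive gap, and Lemma 3 completes the proof. $\square$

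### Proof of Theorem 3.7

Let $\gamma$ be a minimizer, and put $m=\mathrm{FP}(\gamma)$ and $k=\mathrm{FN}(\gamma)$. If $m\le\rho k$, both conclusions hold; in (i) this uses $k=m+s-t$. Suppose then that $m>\rho k$, and define
$$
G=f[\gamma^*]-f[\gamma],\qquad B=\max_{\gamma'\in\mathcal R(\gamma)}(f[\gamma^*]-f[\gamma']).
$$
In both parts, optimality of $\gamma$ gives $G\ge B$.

**(i)** The minimizer of $f$ on $\gamma^*$ differs from $\tilde\beta$. Some partial derivative indexed by $\gamma^0\setminus\gamma^*$ is therefore nonzero there, so $B>0$. Proposition 3.1 now gives $G<B$, a contradiction.

**(ii)** Comparison with $\gamma^*$ gives $G\ge\lambda m>0$. Let $\xi=\nabla f(\tilde\beta)$, which vanishes on $\gamma^0$, and put $f_0(b)=f(b)-\xi^Tb$. The function $f_0$ agrees with $f$ on vectors supported in $\gamma^0$, and $\tilde\beta$ minimizes it on $\mathbb R^{\gamma\cup\gamma^0}$. By Proposition 3.1,
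$$
G_0:=f_0[\gamma^*]-f_0[\gamma]\le\rho\max\{1,k/m\}\,G .
$$

Let $F=\gamma\setminus\gamma^0$. Let $g(z)$ be the minimum of $f_0$ over vectors supported in $\gamma$ that equal $z$ on $F$. Then $g$ is $\ell$-strongly convex, so its minimizer $z_0$ satisfies $\ell\|z_0\|^2/2\le G_0$. Hence
$$
G=\max_z\{g(0)-g(z)-\xi_F^Tz\}\le G_0+\|\xi_F\|\|z_0\|+\frac{\|\xi_F\|^2}{2\ell}\le\Big(\sqrt{G_0}+\frac{\|\xi_F\|}{\sqrt{2\ell}}\Big)^2 .
$$
Since $\|\xi_F\|/\sqrt{2\ell}\le\eta_0\sqrt{\lambda m}\le\eta_0\sqrt G$, we conclude that $(1-\eta_0)^2\le\rho\max\{1,k/m\}$. As $\rho<(1-\eta_0)^2$, this gives $m\le\rho(1-\eta_0)^{-2}k$. $\square$
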